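# Neural Collapse in Every Norm: A Logarithmic Threshold for Dimension-Independent Private Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhu, Su and Wang (2024) used Neural Collapse to explain the success of differentially private (DP) fine-tuning. When $p$-dimensional features lie within $\ell_\infty$ distance $\beta\lesssim p^{-1/2}$ of two antipodal class means, the error of noisy gradient descent (NoisyGD) does not depend on $p$. We determine what arbitrary private algorithms can achieve in this model, with the shift measured in an arbitrary norm.

The threshold for dimension independence turns out to be $1/\log p$. Every norm on $\mathbb R^p$ admits a data-independent feature map after which one step of NoisyGD is dimension-independent for $\beta\le c/\log p$, and $p^{O(\beta)}$ examples suffice for larger shifts. Both statements are optimal in the worst case, even against improper learners with approximate DP. Dimension independence fails in $\ell_\infty$ once $\beta\log p\to\infty$, and the spectral norm requires $p^{\Omega(\beta)}$ examples for every fixed $\beta$. We also prove that NoisyGD is universal: for every norm and every set of possible means, if some private learner is dimension-independent, then so is one step of NoisyGD on a fixed feature map, at a shift smaller by a dimension-independent factor.

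## 1 Introduction

Private fine-tuning of a publicly pre-trained network reaches accuracies that private training from scratch does not approach (De et al., 2022). Worst-case theory does not predict this, since the cost of private optimization grows polynomially with the number of parameters (Bassily et al., 2014). The explanation has to come from the structure of the learned features.

Wang et al. (2024) proposed that the relevant structure is Neural Collapse (Papyan et al., 2020). For two classes, it means that the last-layer features cluster around antipodal points $\pm M$. Taking $M=e_1$, they showed that one step of NoisyGD has dimension-independent error when the features are within $\ell_\infty$ distance $\beta\lesssim p^{-1/2}$ of their means. Above that level their sample bounds grow with $p\beta^2$. They also observed that pre-processing the features can help.

These results concern one algorithm and one norm, and they give no lower bound for other algorithms. Without privacy, one example suffices in any norm for every $\beta<1/2$. Two questions therefore remain.

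1. *How much collapse does private learning need, if any algorithm and any pre-processing are allowed?*
2. *Which property of the features is both necessary and sufficient for dimension independence?*

### 1.1 Contributions of this paper

We answer both questions for binary Neural Collapse. Table 1 summarizes the bounds.

- **A logarithmic threshold in every norm (Theorem 1).** After a fixed feature map, one step of NoisyGD is dimension-independent for $\beta\le 1/(80\log 4p)$. For larger shifts, $p^{O(\beta)}$ examples suffice. Nothing is assumed about the norm or about the distribution of the shifts.
- **Matching lower bounds for all algorithms (Theorem 2).** The threshold $1/\log p$ cannot be improved in $\ell_\infty$. In the spectral norm, the sample complexity is polynomial in $p$ for every fixed $\beta>0$, with exponent $\Theta(\beta)$.
- **A characterization (Theorem 3).** Up to a dimension-independent factor in $\beta$, private learning is dimension-independent exactly when a fixed map makes the features collapse in the Euclidean sense. Thus the sufficient condition of Wang et al. becomes necessary once pre-processing is allowed.
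- **The role of symmetry (Theorem 4).** If both classes are moved by an unknown common offset, the condition $\beta=O(p^{-1/2})$ becomes necessary in $\ell_\infty$ for every algorithm with concentrated DP.

| Norm | Algorithm | Shift | Sample complexity |
|---|---|---|---|
| $\ell_\infty$, $M=e_1$ (Wang et al.) | NoisyGD on raw features | $\beta\lesssim p^{-1/2}$ | $O(1)$ |
| any | NoisyGD on a fixed feature map | $\beta\le c/\log p$ | $O(1)$ |
| any | output perturbation on a fixed feature map | $\beta\le1/8$ | $O(p^{16\beta})$ |
| spectral | any $(\epsilon,\delta)$-DP learner | any | $\Omega(\beta p^{\beta/700})$ |
| $\ell_\infty$ | any $(\epsilon,\delta)$-DP learner | any | $\Omega(\sqrt{\beta\log p})$ |
| $\ell_\infty$, unknown offset | any zCDP learner | $\beta^2p\ge10$ | $\Omega(\sqrt{\log(\beta^2p)})$ |

*Table 1: Sample complexity at constant error and constant privacy parameter.*

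## 2 Preliminaries and Problem Setup

**Symbols and notations.** We write $\|\cdot\|$ for a norm on $\mathbb R^p$, $\mathbb S$ for its unit sphere, and $\|\cdot\|_2$ for a Euclidean or $L_2$ norm. Logarithms are natural, $\mathrm{TV}$ is total variation distance, and $c,C$ are positive absolute constants. Classifiers and algorithms are assumed measurable.

**Differentially private learning.** Two datasets are neighbors if they differ in one example. An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. It is $\rho$-zCDP if their Rényi divergence of each order $\alpha>1$ is at most $\rho\alpha$. We use three facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,\frac{\Delta^2}{2\rho}I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\rho$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
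- For datasets differing in $k$ examples, the divergence is at most $k^2\rho\alpha$.

**Neural Collapse.** We measure the mean and the shift in the same norm, since their ratio decides whether the classes overlap.

**Definition 1 (Collapsed distributions).** Let $\mathcal M=-\mathcal M$ be a nonempty subset of $\mathbb S$, and let $0<\beta<1$. The family $\mathfrak D(\mathcal M,\beta)$ consists of the distributions on $\mathbb R^p\times\{\pm1\}$ for which some $M\in\mathcal M$ satisfies $\|x-yM\|\le\beta$ almost surely.

The learner knows the norm, $\mathcal M$ and $\beta$, but not $M$. Means of unknown length reduce to this case through
$$\Big\|\frac{x}{\|x\|}-\frac{M}{\|M\|}\Big\|\le\frac{2\|x-M\|}{\|M\|}.\tag{1}$$

**Definition 2 (Private learner).** An *$(n,\epsilon)$-learner* for a family $\mathfrak D$ takes $n$ examples, outputs an arbitrary classifier $h:\mathbb R^p\to\{\pm1\}$, and is $(\epsilon,\delta)$-DP with $\delta=1/(1000n)$. On i.i.d. examples from any distribution in $\mathfrak D$, its expected misclassification error must be at most $1/4$.

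These requirements are deliberately weak, which strengthens the lower bounds.

**NoisyGD on a fixed feature map.** A *feature map* is an odd map $\phi$ from $\mathbb R^p$ to the unit ball of a finite-dimensional Euclidean space, chosen without seeing the data. Up to scaling, one step of NoisyGD on the logistic loss from zero returns
$$\widehat\theta=\sum_{i=1}^n y_i\phi(x_i)+\mathcal N\big(0,\tfrac2\rho I\big).\tag{2}$$
It is $\rho$-zCDP and predicts $\operatorname{sign}\langle\widehat\theta,\phi(x)\rangle$.

**Definition 3 (Alignment).** A feature map is *$\lambda$-aligning* for $(\mathcal M,\beta)$ if for each $M\in\mathcal M$ there is a unit vector $\psi(M)$ such that $\langle\psi(M),\phi(x)\rangle\ge\lambda$ whenever $\|x-M\|\le\beta$.

For $\lambda$ near one, this says that the new features are collapsed in the Euclidean norm.

**Beyond Euclidean margins.** A Euclidean margin gives dimension-independent private learning (Nguyen et al., 2020; Bassily et al., 2022; Wang, Zhu and Wang, 2025). For a general norm, passing to John's ellipsoid guarantees only a margin of order $p^{-1/2}$, so these results give bounds polynomial in $p$. Ghazi et al. (2021) prove dimension-dependent lower bounds for adversarially robust learning, whereas ours concern ordinary classification error.

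For pure DP, learnability with a bounded number of examples is tied to large-margin embeddings through communication complexity (Feldman and Xiao, 2015; Linial and Shraibman, 2009). This connection fails for approximate DP in general, as Feldman and Xiao show with lines in a finite plane. Theorem 3 recovers it under Neural Collapse. For $\beta<1/2$, our model is a partial concept class of Littlestone dimension one. That such classes can fail to be privately learnable is already known (arXiv:2612.36889).

## 3 Bounds on sample complexity and robustness in every norm

### 3.1 Upper bounds

We first record what alignment gives. The first part below is the argument of Wang et al. (2024). The second uses output perturbation (Chaudhuri et al., 2011; Jain and Thakurta, 2014). The proofs for this subsection are in Appendix A.

**Proposition 1.** *Let $\phi$ be $\lambda$-aligning for $(\mathcal M,\beta)$, with $\lambda>0$. The following hold on $\mathfrak D(\mathcal M,\beta)$.*

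*(a) If $\lambda\ge0.9$, the classifier (2) has expected error at most $\exp(-\rho n^2/11)$.*

*(b) For $0<\gamma<1$, a $\rho$-zCDP algorithm has expected error at most $\gamma$ whenever*
$$n\ge\frac1{\lambda^2}\left(\frac{36}{\gamma^2}+\frac{12\sqrt{\log(3/\gamma)}}{\gamma\sqrt\rho}\right).$$

**Theorem 1 (Alignment in every norm).** *For every norm on $\mathbb R^p$ and every $\beta\le1/8$, there is a $(4p)^{-8\beta}$-aligning feature map for $(\mathbb S,\beta)$. In particular, Proposition 1(b) applies with $\lambda^{-2}=(4p)^{16\beta}$. If*
$$\beta\le\frac1{80\log(4p)},$$
*then one step of NoisyGD achieves error $\gamma$ with $n=\lceil\sqrt{11\log(1/\gamma)/\rho}\,\rceil$ examples.*

**Remark.** The last bound has the same order as the one Wang et al. obtain under *perfect* collapse. The proof shows that an obstruction to alignment would be an expander with short edges on $\mathbb S$, and that $\mathbb R^p$ has no room for one. This follows the principle that spectral gaps preclude low-dimensional embeddings (Naor, 2017), which Andoni et al. (2018) applied to data-dependent hashing. Here the antipodal symmetry yields one map that works for all data.

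### 3.2 Lower bounds for all algorithms

**Theorem 2 (Lower bounds).** *Let $\epsilon>0$ and $0<\beta<1$, and suppose that $\mathfrak D(\mathbb S,\beta)$ has an $(n,\epsilon)$-learner.*

*(a) If the norm is the spectral norm on $\sqrt p\times\sqrt p$ matrices, then*
$$n\ge\frac{c\,\beta\,p^{\beta/700}}{e^\epsilon-1}.$$

*(b) If the norm is $\ell_\infty$, then*
$$n\ge\frac{c\sqrt{\beta\log p}}{e^\epsilon-1}.$$

The proof is in Appendices B and C. A polynomial bound needs a norm other than $\ell_\infty$, because there the exponential mechanism finds a separating coordinate from $O(\log p)$ examples.

**Corollary 1.** *Let $n^*(p,\beta)$ be the maximum, over all norms on $\mathbb R^p$, of the least $n$ for which $\mathfrak D(\mathbb S,\beta)$ has an $(n,1)$-learner. Let $p\to\infty$ with $\beta=\beta(p)\le1/8$. Then $n^*$ stays bounded if and only if $\beta=O(1/\log p)$. Moreover,*
$$n^*(p,\beta)=p^{\Theta(\beta)}\qquad\text{whenever }\beta\ge C\,\frac{\log\log p}{\log p}.$$

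*Proof.* Theorem 1 with $\gamma=1/4$ and $\rho=1/(9\log(1000n))$ gives $n^*\le C(4p)^{17\beta}$. Theorem 2 gives the lower bounds. If $p$ is not a square, use $\lfloor\sqrt p\rfloor^2$ of the coordinates. ∎

### 3.3 Universality of NoisyGD

A particular norm, or prior knowledge about the means, may allow shifts much larger than $1/\log p$. The next theorem identifies the threshold in each case. Its proof is in Appendix D.

**Theorem 3 (Universality).** *For all $n$ and $\epsilon$ there is a finite $C(n,\epsilon)$ such that the following holds in every dimension, for every norm and every $\mathcal M$. If $\mathfrak D(\mathcal M,\beta)$ has an $(n,\epsilon)$-learner, then there is a $0.9$-aligning feature map for $(\mathcal M,\beta/C(n,\epsilon))$.*

**Remark.** Let $\beta^*(\mathcal M)$ be the supremum of the shifts at which a $0.9$-aligning map exists. This quantity is purely geometric. For $\beta<\beta^*$, one step of NoisyGD has error at most $e^{-\rho n^2/11}$. Along any sequence of problems with $\beta/\beta^*\to\infty$, no private learner with fixed $\epsilon$ has bounded sample size. Hence more iterations, nonlinear predictors, privately learned features and approximate DP can together raise the threshold by only a dimension-independent factor.

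### 3.4 Robustness under perturbations

Definition 1 allows arbitrary class imbalance, as well as biased and correlated shifts. The proof of Proposition 1(a) also allows the training and test shifts to follow different laws, provided they are chosen without seeing the privacy noise. A large unknown offset behaves differently.

**Theorem 4 (Unknown offset).** *Let $0<\beta<1$. Consider the distributions with $x=o+ye_j+v$, where $y$ is a uniform sign, $v$ is independent and uniform on $[-\beta,\beta]^p$, and $o\in\mathbb R^p$ and $j\in[p]$ are unknown. If a $\rho$-zCDP algorithm with $n$ examples has expected error at most $1/4$ on all of them, then*
$$2\rho n^2\ge\log(\beta^2p/5).$$

The proof is in Appendix E. Thus, under zCDP, the improvement from $p^{-1/2}$ to $1/\log p$ depends on the antipodal geometry of Neural Collapse. Small within-class variability alone does not give it.

## 4 An explicit normalization for $\ell_\infty$ shifts

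The map in Theorem 1 comes from a duality argument. For the $\ell_\infty$ shifts studied by Wang et al., a smooth variant of the classical Mazur map works and takes $O(p)$ operations.

**Proposition 2.** *Let $t=\log(3\sqrt p)$ and apply $\sinh$ coordinatewise. For the $\ell_\infty$ norm and $\beta\le1/(4t)$, the map*
$$\phi(x)=\frac{\sinh(tx)}{\|\sinh(tx)\|_2},\qquad\phi(0)=0,$$
*is $0.9$-aligning for $(\mathbb S,\beta)$.*

*Proof.* The addition formula gives $|\sinh(a+b)-\sinh a|\le(e^{|b|}-1)\cosh a$. Let $\|M\|_\infty=1$. Since $\sinh t\ge\sqrt p$,
$$\|\cosh(tM)\|_2^2=p+\|\sinh(tM)\|_2^2\le2\|\sinh(tM)\|_2^2.$$
For $\|x-M\|_\infty\le\beta$ it follows that
$$\|\sinh(tx)-\sinh(tM)\|_2\le\sqrt2\,(e^{1/4}-1)\|\sinh(tM)\|_2\le0.41\|\sinh(tM)\|_2.$$
Hence $\langle\phi(x),\phi(M)\rangle\ge\sqrt{1-0.41^2}>0.9$. ∎

By Theorem 2(b), this normalization followed by one step of NoisyGD attains the optimal threshold up to a constant factor.

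## 5 Discussion and future work

In binary Neural Collapse, a relative shift of order $1/\log p$ always allows dimension-independent private learning, and in the worst case no larger order does. For any given geometry, a fixed pre-processing map followed by one noisy gradient step reaches the threshold up to a dimension-independent factor.

Several questions remain. The general feature map is built on a net that may have exponential size, and we do not know an efficient construction for every norm. The exponents $16\beta$ and $\beta/700$ are far apart. For shifts between $1/\log p$ and $\log\log p/\log p$, we show that the sample complexity diverges but do not determine its rate. The factor $C(n,\epsilon)$ comes from Ramsey's theorem and is of tower type. Finally, all our results concern two classes. With three or more, the midpoint of two class means acts as an unknown offset, so Theorem 4 suggests that the answer may change.

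# Appendix

## A Proofs of Section 3.1

### A.1 Proof of Proposition 1

Put $z=y\phi(x)=\phi(yx)$ and $z_i=y_i\phi(x_i)$. Each of these vectors has a component of at least $\lambda$ along $\psi(M)$ and an orthogonal part of length at most $\sqrt{1-\lambda^2}$.

(a) We have $\langle z_i,z\rangle\ge2\lambda^2-1\ge0.62$. Given the examples and the test point, $\langle\widehat\theta,z\rangle$ is Gaussian with mean at least $0.62n$ and variance at most $2/\rho$. The error is therefore at most $\exp(-0.62^2\rho n^2/4)\le\exp(-\rho n^2/11)$.

(b) Let $\zeta=\gamma\lambda^2/3$, and let $\bar\theta$ minimize
$$\frac1n\sum_i(1-\langle\theta,z_i\rangle)_++\frac\zeta2\|\theta\|_2^2.$$
By strong convexity, replacing one example moves $\bar\theta$ by at most $2/(\zeta n)$. Releasing $\bar\theta+\mathcal N(0,\frac{2}{\rho\zeta^2n^2}I)$ is thus $\rho$-zCDP.

Comparison with $\psi(M)/\lambda$ shows that the empirical hinge loss of $\bar\theta$ is at most $\zeta/(2\lambda^2)$. By stability (Bousquet and Elisseeff, 2002), the expected population hinge loss exceeds this by at most $2/(\zeta n)$. A mistake requires either $\langle\bar\theta,z\rangle\le1/2$ or a noise contribution of at most $-1/2$. Hence the error is at most
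$$\frac\zeta{\lambda^2}+\frac4{\zeta n}+\exp\Big(-\frac{\rho\zeta^2n^2}{16}\Big),$$
and each term is at most $\gamma/3$. ∎

### A.2 The obstruction to alignment

Let $\Omega$ be a finite set with an involution $a\mapsto-a$. Let $\mu$ be a probability measure on $\Omega^2$ that is invariant under $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(-a,-b)$, and let $\nu$ be its marginal. Call $\mu$ *$\lambda$-expanding* if
$$2\,\mathbb E_\mu\langle F(a),F'(b)\rangle\le\lambda\big(\mathbb E_\nu\|F\|_2^2+\mathbb E_\nu\|F'\|_2^2\big)\tag{3}$$
for all odd maps $F,F'$ from $\Omega$ to a Euclidean space. Equivalently, the Markov operator $TF(a)=\mathbb E[F(b)\mid a]$ has norm at most $\lambda$ on odd functions in $L_2(\nu)$.

The next lemma is a version of the duality between Hilbert space maps and Poincaré inequalities; compare Andoni et al. (2015).

**Lemma 1.** *Let $0<\lambda<1$. If there is no $\lambda$-aligning map for $(\mathcal M,\beta)$, then some finite $\Omega=-\Omega\subset\mathcal M$ carries a $\lambda$-expanding measure supported on pairs with $\|a-b\|\le4\beta$.*

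*Proof.* Let $\Omega$ be a finite symmetric $\beta$-net of $\mathcal M$, and let $E$ be the set of ordered pairs in $\Omega$ at distance at most $4\beta$. Let $\mathrm{rd}:\mathbb R^p\setminus\{0\}\to\Omega$ be a nearest-point map, with ties broken so that it is odd. If $M\in\mathcal M$ and $\|x-M\|\le\beta$, then
$$\|\mathrm{rd}(x)-x\|\le\|\mathrm{rd}(M)-x\|\le2\beta,$$
so $(\mathrm{rd}(M),\mathrm{rd}(x))\in E$.

As $F,F'$ range over odd Euclidean-valued maps, the vectors
$$\big(2\langle F(a),F'(b)\rangle-\lambda\|F(a)\|_2^2-\lambda\|F'(b)\|_2^2\big)_{(a,b)\in E}$$
form a convex cone,as one sees by scaling and taking direct sums. Suppose one of them is strictly positive. Then $F$ and $F'$ vanish nowhere, and $\langle F(a),F'(b)\rangle>\lambda\|F(a)\|_2\|F'(b)\|_2$ on $E$. Normalizing $F'\circ\mathrm{rd}$ and sending $0$ to $0$ gives a $\lambda$-aligning map, a contradiction.

So the cone misses the open positive orthant. A separating hyperplane gives a probability measure on $E$ under which every vector in the cone has nonpositive mean. Swapping or negating the pairs preserves this property. Averaging over these operations gives (3). ∎

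### A.3 Proof of Theorem 1

Suppose there is no such map, and apply Lemma 1 with $\lambda=(4p)^{-8\beta}$. Let $k=\lfloor1/(8\beta)\rfloor$, so that $k>1/(16\beta)$. The inclusion $\iota:\Omega\to\mathbb R^p$ is odd. In $k$ steps the chain moves by at most $4k\beta\le1/2$, so $\|T^k\iota(a)\|\ge1/2$ on the support of $\nu$.

By John's theorem there is a Euclidean norm $|\cdot|$ with $\|u\|\le|u|\le\sqrt p\,\|u\|$. Therefore
$$\frac12\le\big(\mathbb E_\nu|T^k\iota|^2\big)^{1/2}\le\lambda^k\sqrt p<(4p)^{-1/2}\sqrt p=\frac12,$$
a contradiction. If $\beta\le1/(80\log4p)$, then $\lambda\ge e^{-0.1}>0.9$ and Proposition 1(a) applies. ∎

## B From private learners to stable rules

Let $\mu$ be a symmetric probability measure on $\Omega^2$ with marginal $\nu$, where $\Omega$ is now finite or Euclidean. Let $\Phi$ be a possibly randomized map from $\Omega$ to a fixed finite subset of $\mathbb R^p$. Each evaluation of $\Phi$ uses fresh randomness.

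Fix an $(n,\epsilon)$-learner for $\mathfrak D(\mathcal M,\beta)$. Given $\omega_1,\dots,\omega_n\in\Omega$, draw uniform signs $y_i$ and run the learner on $(y_i\Phi(\omega_i),y_i)_{i\le n}$. From its output $h$, form the function
$$g(\omega)=\tfrac12\,\mathbb E_\Phi\big[h(\Phi(\omega))-h(-\Phi(\omega))\big]\in[-1,1].$$
We write $g=\mathcal A(\omega_1,\dots,\omega_n)$. The algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP and has finitely many possible outputs. Suppose $\omega_0,\dots,\omega_n$ are i.i.d. from a law under which $\Phi(\omega)$ stays within $\beta$ of a fixed $M\in\mathcal M$. Then the learning guarantee reads
$$\mathbb E\,g(\omega_0)\ge1/2.\tag{4}$$

A *rule* $Q$ assigns to each $a\in\Omega$ a distribution $Q(a)$ on the possible outputs. For two rules define
$$\mathrm{acc}(Q)=\mathbb E_{a\sim\nu}\mathbb E_{g\sim Q(a)}\,g(a),\qquad\kappa(Q,Q')=\mathbb E_{(a,b)\sim\mu}\mathrm{TV}\big(Q(a),Q'(b)\big).$$
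We will use the standard inequalities
$$\mathrm{TV}(P,P')^2\le\|\sqrt P-\sqrt{P'}\|_2^2\le2\,\mathrm{TV}(P,P').\tag{5}$$

### B.1 Accurate rules are unstable on expanders

**Lemma 2.** *If $\mu$ is $\lambda$-expanding, every output $g$ is odd, and $\mathrm{acc}(Q)\ge0$, then*
$$\kappa(Q,Q')\ge(1-\lambda)\,\mathrm{acc}(Q)^2/8.$$

*Proof.* Put $F(a)=\sqrt{Q(a)}-\sqrt{Q(-a)}$, and define $F'$ from $Q'$ in the same way. Both maps are odd. By (5) and the oddness of $g$,
$$\|F(a)\|_2\ge\mathrm{TV}\big(Q(a),Q(-a)\big)\ge\tfrac12\big(\mathbb E_{Q(a)}g(a)+\mathbb E_{Q(-a)}g(-a)\big).$$
Hence $\mathbb E_\nu\|F\|_2^2\ge\mathrm{acc}(Q)^2$. By (3) and (5),
$$(1-\lambda)\,\mathbb E_\nu\|F\|_2^2\le\mathbb E_\mu\|F(a)-F'(b)\|_2^2\le8\kappa(Q,Q').\qquad∎$$

### B.2 Privacy forces stability on cubes

A *$\mu$-cube of dimension $N$* is a random family $(Y_s)_{s\in\{0,1\}^N}$ of points of $\Omega$ with the following property. Whenever $s$ and $s'$ differ in exactly one coordinate $j$, the pair $(Y_s,Y_{s'})$ has law $\mu$, and $Y_{s'}$ is conditionally independent of the face $(Y_t)_{t_j=s_j}$ given $Y_s$.

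The next proof combines fingerprinting (Tardos, 2008; Bun et al., 2014) with a direct-sum argument in the spirit of Andoni et al. (2010, 2015).

**Lemma 3.** *Suppose there is a $\mu$-cube of dimension $N\ge1$ such that, with probability at least $1-\eta$, all possible values of all the $\Phi(Y_s)$ lie within $\beta$ of one point of $\mathcal M$. Then there are rules $Q,Q'$ with*
$$\mathrm{acc}(Q)\ge\frac12-\frac{3\eta}2,\qquad\kappa(Q,Q')\le\frac\pi2\cdot\frac{n(e^\epsilon-1)}{\sqrt N}+\pi n\delta.$$

*Proof.* Independently of the cube, draw $q_1,\dots,q_N$ i.i.d. from the density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$. Given these, draw independent rows $s_0,\dots,s_n\in\{0,1\}^N$ with independent entries $s_{ij}\sim\mathrm{Bernoulli}(q_j)$. Let $g=\mathcal A(Y_{s_1},\dots,Y_{s_n})$.

*The rules.* For $u\in\{0,1\}$, let experiment $(j,u)$ be the same experiment with $q_j$ set to $u$. Let $Q_{j,u}(a)$ be the conditional law of $g$ given $Y_{s_0}=a$ in that experiment. Given the cube and $q$, the points $Y_{s_i}$ are i.i.d., so (4) yields $\mathrm{acc}(Q_{j,u})\ge(1-\eta)/2-\eta$. Put $\kappa_j=\kappa(Q_{j,0},Q_{j,1})$.

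Let $a_j$ and $b_j$ be the values of $Y$ at the row $s_0$ with its $j$th entry set to $0$ and to $1$, respectively. In experiment $(j,0)$, all rows lie in the face $\{s:s_j=0\}$. By the cube property, $(a_j,b_j,g)$ then has law $\mu(da,db)\,Q_{j,0}(a)$. Likewise, in experiment $(j,1)$ it has law $\mu(da,db)\,Q_{j,1}(b)$. Thus the mean of
$$W_j=\operatorname{sign}\big(Q_{j,1}(b_j)(g)-Q_{j,0}(a_j)(g)\big)$$
is larger by $2\kappa_j$ in the second experiment than in the first.

*Total correlation.* Return to the original experiment. Set
$$U_{ij}=\frac{s_{ij}-q_j}{\sqrt{q_j(1-q_j)}},\qquad G_j(q)=\mathbb E[W_j\mid q_j=q].$$
The variable $W_j$ does not involve $s_{0j}$. Differentiating the law of $(s_{1j},\dots,s_{nj})$ gives
$$\sqrt{q(1-q)}\,G_j'(q)=\mathbb E\Big[W_j\sum_{i=1}^nU_{ij}\,\Big|\,q_j=q\Big].$$
Integrate against the density of $q_j$ and sum over $j$. With $Z_i=\sum_jW_jU_{ij}$, this gives
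$$\sum_{i=1}^n\mathbb EZ_i=\frac1\pi\sum_j\big(G_j(1)-G_j(0)\big)=\frac2\pi\sum_j\kappa_j.\tag{6}$$

*Privacy.* Define $Z_i'$ like $Z_i$, but with the $i$th input of $\mathcal A$ replaced by a fixed point of $\Omega$. Given $q$, the resulting signs are independent of $U_{i1},\dots,U_{iN}$, which are independent with mean zero and variance one. Hence $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt N$.

Given the cube, $q$ and all the rows, $Z_i$ is a function of the output bounded in absolute value by $S_i=\sum_j|U_{ij}|$. Also $\mathbb ES_i\le N$. Applying DP to the positive and negative parts of this function and then averaging,
$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\epsilon-1)\mathbb E|Z_i'|+2\delta\,\mathbb ES_i\le(e^\epsilon-1)\sqrt N+2\delta N.$$
Together with (6), this shows that some $\kappa_j$ satisfies the stated bound. ∎

## C Proof of Theorem 2

We first note an elementary bound. Run the learner on $(y_iM,y_i)_i$ and on $(-y_iM,y_i)_i$, with uniform signs $y_i$. By (4), the two output laws are at total variation distance at least $1/2$. By privacy, the distance is at most $n(e^\epsilon-1+\delta)$. So $n\ge c/(e^\epsilon-1)$ always holds. We may therefore assume that $\beta p^{\beta/700}$ in part (a), and $\beta\log p$ in part (b), exceed a large absolute constant.

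### C.1 A small shift that erases low-degree information

Let $L\ge4$ be even and let $R\ge2$ be an integer. Take disjoint index sets $I_j^\pm$ of size $R^j$ for $1\le j\le L$. Their union has size $d\le4R^L$. Let $\Lambda$ be the $d\times d$ diagonal matrix equal to $\pm(L-j)/(L-1)$ on $I_j^\pm$.

Separately for each sign, merge the levels $j$ into blocks in two ways:
$$\mathcal B_1:\ \{1,2\},\{3,4\},\dots,\{L-1,L\};\qquad\mathcal B_2:\ \{1\},\{2,3\},\dots,\{L-2,L-1\}.$$
Let $O_1$ and $O_2$ be independent block-diagonal matrices, with an independent Haar orthogonal matrix on each block of $\mathcal B_1$ and $\mathcal B_2$, respectively. On level $L$, let $O_2$ be the identity. Put $O=O_1O_2$. On each block, the entries of $\Lambda$ lie in an interval of length $1/(L-1)$. Therefore, in the spectral norm,
$$\|O\Lambda O^\top-\Lambda\|\le\frac2{L-1}.\tag{7}$$
Let $P$ be the coordinate projection that removes $I_L^+\cup I_L^-$.

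**Lemma 4.** *For odd $k$, $\mathbb E[O^{\otimes k}]=0$. For even $k$ with $2\le k\le\sqrt R$,*
$$\big\|\mathbb E[O^{\otimes k}]\,P^{\otimes k}\big\|\le2\big(2k/\sqrt R\big)^{k/2}.$$

*Proof.* The first claim holds because $-O$ and $O$ have the same law.

For even $k$, the operator equals $\Pi_1\Pi_2$, where $\Pi_1=\mathbb E[O_1^{\otimes k}]$ and $\Pi_2=\mathbb E[O_2^{\otimes k}]P^{\otimes k}$ are orthogonal projections. We use the first fundamental theorem for the orthogonal group: its invariant tensors are spanned by products of the tensor $\sum_ie_i\otimes e_i$ over perfect matchings of the positions (Weyl, 1939; see also Collins and Śniady, 2006).

Applied block by block, this shows that the range of $\Pi_u$, for $u=1,2$, is spanned by the following unit vectors. Choose a perfect matching of $[k]$, label each pair by a block $B\in\mathcal B_u$, and place $|B|^{-1/2}\sum_{i\in B}e_i\otimes e_i$ on that pair. Let $V_u$ be the matrix with these vectors as columns.

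*Gram matrices.* The matrix $\Gamma_u=V_u^\top V_u$ has nonnegative entries and unit diagonal. Two columns are orthogonal unless they assign the same block to every position.

Fix a column that assigns $k_B$ positions to each block $B$. By Wick's formula, the sum of the unnormalized matching tensors on those positions is $\mathbb E\,\xi^{\otimes k_B}$, where $\xi$ is standard Gaussian in $\mathbb R^B$. Its inner product with any one unnormalized matching tensor is $\mathbb E\|\xi\|_2^{k_B}$. The corresponding row sum of $\Gamma_u$ is therefore
$$\prod_B\frac{\mathbb E\|\xi\|_2^{k_B}}{|B|^{k_B/2}}=\prod_B\prod_{i=0}^{k_B/2-1}\Big(1+\frac{2i}{|B|}\Big)\le e^{k^2/(4R)}<\frac32.$$
By Gershgorin's theorem, $\Gamma_u\succeq I/2$. It follows that
$$\|\Pi_1\Pi_2\|=\|\Gamma_1^{-1/2}V_1^\top V_2\Gamma_2^{-1/2}\|\le2\|V_1^\top V_2\|.$$

*Cross terms.* Each block meets at most two blocks of the other family. Two such intersecting blocks have sizes that differ by a factor of at least $R$.

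The union of two matchings is a union of cycles, and an entry of $V_1^\top V_2$ is a product over these cycles. Consider a cycle with $l$ pairs from each matching. It contributes zero unless its labels consist of one block $B\in\mathcal B_1$ and one block $B'\in\mathcal B_2$. In that case it contributes
$$\frac{|B\cap B'|}{(|B||B'|)^{l/2}}\le R^{-l/2}.$$
The values of $l$ sum to $k/2$, so every entry is at most $R^{-k/4}$. Every row and column has at most $(k-1)!!\,2^{k/2}\le(2k)^{k/2}$ nonzero entries. Hence $\|V_1^\top V_2\|\le(2k)^{k/2}R^{-k/4}$. ∎

### C.2 Proof of part (a)

The use of hypercontractivity below follows the one-way communication lower bounds of Gavinsky et al. (2007) and Klartag and Regev (2011). Lemma 3 takes the place of a bound on the message length.

**Parameters.** Let $L$ be the least even integer with $L-1\ge40/\beta$, so that $L\le43/\beta$. Set
$$R=\big\lfloor(\sqrt p/400)^{1/L}\big\rfloor,\qquad D=\lfloor R^{1/4}/40\rfloor,\qquad\sigma=\beta/64,\qquad N=\lfloor\sigma^2D\rfloor.$$
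By our standing assumption, $R\ge cp^{\beta/86}$ is large, $N\ge1$, and $\sqrt N\ge c\beta p^{\beta/688}$. Let $m=100d$. Then $m\le\sqrt p$, and we pad $m\times m$ matrices with zeros.

**The features.** Let $\Omega=\mathbb R^{m\times d}$, and let $\mu$ be the law of two standard Gaussian matrices with entrywise correlation $r=e^{-1/D}$. Put $X(Y)=Y\Lambda Y^\top/m$. Let $\mathrm{rd}$ be an odd nearest-point map to a finite symmetric $(\beta/2)$-net of $\mathbb S$. Define
$$\Phi_0(Y)=\mathrm{rd}\big(X(Y)/\|X(Y)\|\big),\qquad\Phi(Y)=\Phi_0(YO),$$
with $\Phi_0(Y)=0$ on the null set where $X(Y)=0$.

**The cube.** Let the entries of $(Y_s)_{s\in\{0,1\}^N}$ be independent centered Gaussian processes with covariance $r^{|s-t|}$, where $|s-t|$ is Hamming distance. This is a valid covariance, being a tensor power of $\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. If $s'$ differs from $s$ only at $j$, then $Y_{s'}-rY_s$ is uncorrelated with the face $\{t:t_j=s_j\}$. So $(Y_s)$ is a $\mu$-cube.

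With probability at least $1-2e^{-u^2/2}$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt m$ (Davidson and Szarek, 2001). The entries of $Y_s-Y_0$ are independent Gaussians with variance at most $2(1-r^N)\le2\sigma^2$. Take $u=\sqrt d$. Outside an event of probability at most $2^{N+2}e^{-d/2}\le0.01$, the following hold for all $s$:

- the singular values of $Y_s$ lie in $[0.8\sqrt m,\,1.2\sqrt m]$;
- $\|Y_s-Y_0\|\le1.2\sqrt2\,\sigma\sqrt m$.

When they hold, $\|X(Y_0)\|\ge0.64$. Moreover, (7) gives, for every value of $O$,
$$\|X(Y_sO)-X(Y_0)\|\le\frac{2.88}{L-1}+4.08\,\sigma\le0.14\beta.$$
By (1) and the choice of net, every value of $\Phi(Y_s)$ is then within $\beta$ of $X(Y_0)/\|X(Y_0)\|$. Lemma 3 provides rules $Q,Q'$ with $\mathrm{acc}(Q)\ge0.485$. We will show that $\kappa=\kappa(Q,Q')$ is at least $0.01$.

**The outputs have little low-degree weight.** Write $f^{(k)}$ for the component of $f\in L_2(\nu)$ of Hermite degree $k$. Every output has the form $g(Y)=\mathbb E_O\,g_0(YO)$, where
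$$g_0=\tfrac12\big(h(\Phi_0)-h(-\Phi_0)\big).$$
The function $g_0$ is bounded by one and does not depend on the columns at level $L$. Exchanging the columns in $I_j^+$ and $I_j^-$ for all $j$ negates it, so $g^{(0)}=\mathbb E_\nu g_0=0$.

The space of Hermite degree $k$ is isometric to the symmetric tensors in $(\mathbb R^m\otimes\mathbb R^d)^{\otimes k}$. The substitution $Y\mapsto YO$ acts there by $O^{\otimes k}$ on the column indices. Since $2D\le\sqrt R$, Lemma 4 gives $g^{(k)}=0$ for odd $k$, and
$$\|g^{(k)}\|_2\le2\big(4D/\sqrt R\big)^{k/2}\qquad\text{for even }k,\ 2\le k\le2D.\tag{8}$$

**A stable rule has mostly low degree.** Put $f_g(a)=\sqrt{Q(a)(g)}$ and $f_g'(b)=\sqrt{Q'(b)(g)}$, so that $\sum_g\|f_g\|_2^2=1$. By (5),
$$2\kappa\ge\sum_g\mathbb E_\mu\big(f_g(a)-f_g'(b)\big)^2\ge\sum_g\mathbb E\operatorname{Var}\big(f_g(a)\mid b\big)=\sum_g\sum_k(1-r^{2k})\|f_g^{(k)}\|_2^2.$$
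Let $u_g$ be the part of $f_g$ of degree at most $D$. Since $r^{2D}\le1/2$, we have $\sum_g\|f_g-u_g\|_2^2\le4\kappa$. By Cauchy–Schwarz,
$$\sum_g\|f_g^2-u_g^2\|_1\le4\sqrt\kappa.\tag{9}$$

**Conclusion.** We use two forms of Gaussian hypercontractivity (Janson, 1997, Chapter 5). A polynomial $u$ of degree at most $D$ satisfies $\|u\|_q\le(q-1)^{D/2}\|u\|_2$ for $q\ge2$. Also, $\sum_k\vartheta^k\|F^{(k)}\|_2^2\le\|F\|_{1+\vartheta}^2$ for $0<\vartheta\le1$. Taking $\vartheta=1/D$ and $q=2+2/D$, we obtain
$$\|(u_g^2)^{(k)}\|_2\le D^{k/2}\|u_g\|_{2+2/D}^2\le e^2D^{k/2}\|f_g\|_2^2.$$
The polynomial $u_g^2$ has degree at most $2D$, and $4D^2/\sqrt R\le1/400$. So (8) gives
$$\sum_g\big|\mathbb E_\nu[u_g^2\,g]\big|\le2e^2\sum_{l\ge1}\big(4D^2/\sqrt R\big)^l\le0.04.$$
Combining this with (9),
$$0.485\le\mathrm{acc}(Q)=\sum_g\mathbb E_\nu[f_g^2\,g]\le0.04+4\sqrt\kappa.$$
Hence $\kappa\ge0.01$. Since $\pi n\delta<0.004$, Lemma 3 yields $n(e^\epsilon-1)\ge c\sqrt N\ge c\beta p^{\beta/700}$. ∎

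### C.3 Proof of part (b)

Let $d=\lfloor\log_2p\rfloor$, $\Omega=\mathbb F_2^d$ and $N=\lfloor\beta d/20\rfloor\ge1$. Following Alon and Roichman (1994), draw $8d$ uniform generators in $\Omega$. By Hoeffding's inequality, with probability at least $1-2^{d+1}e^{-d}>0$, every nontrivial character has average at most $1/2$ in absolute value over the generators. Fix such a choice. The generators then span $\Omega$; let $|a|$ denote word length.

At most $(80e)^{d/10}<2^d$ elements have length at most $d/10$, so some $z$ has $|z|>d/10$. Use $a\mapsto a+z$ as the involution. Let $\mu$ be the law of $(a,a+u)$, where $a$ is uniform and $u$ is an independent uniform generator. Odd functions are spanned by nontrivial characters, so $\mu$ is $\frac12$-expanding.

Define
$$\Phi(a)=\left(\frac{|a+w+z|-|a+w|}{|z|}\right)_{w\in\Omega},$$
padded with zeros to lie in $\mathbb R^p$. This map is odd. The triangle inequality and the choice $w=a$ show that $\|\Phi(a)\|_\infty=1$. Also, $\|\Phi(a)-\Phi(b)\|_\infty\le20|a+b|/d$.

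Let $Y_s=Y_0+\sum_js_ju_j$, where $Y_0$ is uniform and $u_1,\dots,u_N$ are independent uniform generators. Because $Y_0$ is uniform, $u_j$ is independent of either face in direction $j$. So $(Y_s)$ is a $\mu$-cube, and every $\Phi(Y_s)$ is within $\beta$ of $\Phi(Y_0)$. Lemmas 2 and 3 give
$$\frac1{64}\le\frac\pi2\cdot\frac{n(e^\epsilon-1)}{\sqrt N}+\frac\pi{1000},$$
which proves the claim. ∎

## D Proof of Theorem 3

For a general expander we have no cube available, so we use a path instead. The next lemma says that a private algorithm cannot tell where on a long path its examples lie. It adapts the Ramsey argument of Alon et al. (2019).

### D.1 Private algorithms cannot detect order

**Lemma 5.** *For all $n$ and $\epsilon$ there are integers $m,\ell$ and a random sequence $\tau_0<\tau_1<\dots<\tau_{m+1}$ in $[\ell]$ with the following property. Given $\tau$, let $t_0,\dots,t_n$ be i.i.d. uniform on $\{\tau_1,\dots,\tau_m\}$. Let $\mathcal B:[\ell]^n\to[-1,1]^\ell$ be any $(\epsilon,\delta)$-DP algorithm with $\delta=1/(1000n)$. Then $v=\mathcal B(t_1,\dots,t_n)$ satisfies*
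$$\mathbb E[v(\tau_0)-v(\tau_{m+1})]\le\frac1{200},\qquad\mathbb E[v(t_0)-v(\tau_{m+1})]\le\frac1{200}.$$

*Proof.* Let $\eta=10^{-5}/n$. Choose $k\ge2$ such that the harmonic number $H_k$ satisfies $\pi e^\epsilon/(H_k-1)\le\eta$. Choose $m\ge\max\{2k+n,\,10^4(n+1)^2\}$.

First fix two algorithms $\mathcal B,\mathcal B'$. Let $b(t;s)$ be the expected $s$th coordinate of $\mathcal B(t)$, and define $b'$ in the same way. Color each $(n+1)$-subset of $[\ell]$ by listing $b$ and $b'$, rounded to multiples of $\eta$, for every assignment of its ordered elements to $(t_1,\dots,t_n,s)$. By Ramsey's theorem, if $\ell$ is large enough in terms of $n$ and $\epsilon$ only, there is a monochromatic set $\tau$ of size $m+2$. For distinct arguments in $\tau$, the value $b(t;s)$ is then within $\eta$ of a number that depends only on their relative order.

*Exchanging two neighbors.* Consider an order in which $s$ immediately follows $t_i$, and the order obtained by exchanging these two. Let $\alpha$ and $\alpha'$ be the corresponding numbers. Choose $a_1<s_1<\dots<a_k<s_k$ in $\tau$, and fix the other $n-1$ inputs in $\tau$ on the appropriate sides of these elements.

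Let $P_j$ be the output law when $t_i=a_j$. By privacy, $P_j$ is the sum of $f_jP_1$, with $0\le f_j\le e^\epsilon$, and a nonnegative measure of mass at most $\delta$. Put $w_l(v)=v(s_l)$. The inner product $\langle f_j,w_l\rangle$ in $L_2(P_1)$ is then within $\eta+\delta$ of $\alpha$ for $j<l$, and within $\eta+\delta$ of $\alpha'$ for $j>l$.

Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-l)$ and zero diagonal has norm at most $\pi$. Since $\sum_{j>l}1/(j-l)=k(H_k-1)$,
$$\big(|\alpha-\alpha'|-2\eta-2\delta\big)\,k(H_k-1)\le\Big|\sum_{j\ne l}\frac{\langle f_j,w_l\rangle}{j-l}\Big|\le\pi ke^\epsilon.$$
Thus $|\alpha-\alpha'|\le3\eta+2\delta$.

*Comparing arbitrary positions.* Moving $s$ to any other position takes at most $n$ exchanges. For distinct $t_1,\dots,t_n\in\tau$ and $s,s'\in\tau\setminus\{t_1,\dots,t_n\}$, it follows that
$$|b(t;s)-b(t;s')|\le2\eta+n(3\eta+2\delta)\le0.00205.$$
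The same holds for $b'$. Collisions among $t_0,\dots,t_n$ add at most $(n+1)^2/m\le10^{-4}$ in expectation. So for this $\tau$, the first difference in the statement for $\mathcal B$ and the second difference for $\mathcal B'$ sum to at most $1/200$.

*One distribution for all algorithms.* Regard this sum as a vector indexed by the finitely many sequences $\tau$. Mixtures of private algorithms are private, so these vectors form a convex set as $(\mathcal B,\mathcal B')$ varies. We have shown that it misses the open convex set on which all coordinates exceed $1/200$. Separation gives a distribution of $\tau$ under which the sum has mean at most $1/200$ for every pair. Taking either algorithm to be identically zero gives the two inequalities. ∎

### D.2 Completing the proof

Take $\ell$ from Lemma 5 and let $C(n,\epsilon)=4\ell$. Suppose that no $0.9$-aligning map exists at shift $\beta/(4\ell)$. Lemma 1 gives a finite $\Omega\subset\mathcal M$ and a $0.9$-expanding measure $\mu$ whose pairs are at distance at most $\beta/\ell$. Use Appendix B with $\Phi$ the inclusion map, so that every output $g$ is odd.

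Let $X_1,\dots,X_{\ell+1}$ be the stationary Markov chain whose consecutive pairs have law $\mu$. Independently, draw $\tau,t_0,\dots,t_n$ as in Lemma 5, and let $g=\mathcal A(X_{t_1},\dots,X_{t_n})$. The whole path lies within $\beta$ of $X_1\in\mathcal M$. Applying (4) conditionally on the path and $\tau$ gives $\mathbb E\,g(X_{t_0})\ge1/2$.

The path is independent of $t_1,\dots,t_n$. Hence the map from $(t_1,\dots,t_n)$ to the pair consisting of the path and $g$ is $(\epsilon,\delta)$-DP, and Lemma 5 applies to any $[-1,1]^\ell$-valued function of that pair.

Let $Q(a)$ be the law of $g$ given $X_{\tau_{m+1}}=a$, and let $Q'(b)$ be its law given $X_{\tau_0+1}=b$. All sample times lie between $\tau_0+1$ and $\tau_{m+1}$. By the Markov property, the triple $(X_s,X_{s+1},g)$ has law
$$\mu(a,b)\,Q(a)\quad\text{for }s=\tau_{m+1},\qquad\qquad\mu(a,b)\,Q'(b)\quad\text{for }s=\tau_0.$$

Apply the first inequality of Lemma 5 to
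$$v(s)=\operatorname{sign}\big(Q'(X_{s+1})(g)-Q(X_s)(g)\big).$$
This gives $2\kappa(Q,Q')\le1/200$. Apply the second inequality to $v(s)=g(X_s)$. This gives $\mathrm{acc}(Q)\ge0.495$. Lemma 2 now yields
$$0.0025\ge\kappa(Q,Q')\ge\frac{0.1\cdot0.495^2}{8}>0.003,$$
a contradiction. ∎

## E Proof of Theorem 4

For a classifier $h$, put $\bar h(x)=\mathbb E_vh(x+v)$ and
$$F_h(o,j)=\tfrac12\big(\bar h(o+e_j)-\bar h(o-e_j)\big).$$
The learning guarantee says that $\mathbb EF_h(o,j)\ge1/2$ when the data come from the distribution indexed by $(o,j)$.

Let $P_0$ be the output law on one fixed dataset. The output law on any other dataset has Rényi divergence of order two at most $2\rho n^2$ from $P_0$. By Cauchy–Schwarz,
$$\tfrac14\le e^{2\rho n^2}\,\mathbb E_{h\sim P_0}F_h(o,j)^2\qquad\text{for all }o,j.\tag{10}$$

The map $h\mapsto F_h(\cdot,j)$ is a Fourier multiplier of modulus $|\sin\omega_j|\prod_k|\operatorname{sinc}(\beta\omega_k)|$, where $\operatorname{sinc}u=(\sin u)/u$. Put $a=\sum_k\min\{\beta^2\omega_k^2,1\}$. We have
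$$\operatorname{sinc}^2u\le e^{-\min\{u^2,1\}/3},\qquad\sin^2\omega\le\beta^{-2}\min\{\beta^2\omega^2,1\}.$$
The squared modulus, averaged over $j$, is therefore at most
$$\frac{ae^{-a/3}}{\beta^2p}\le\frac3{e\beta^2p}.$$

For $o\in[-B,B]^p$, the value $F_h(o,j)$ depends only on the restriction of $h$ to $[-B-2,B+2]^p$. By Plancherel's theorem applied to that restriction, the average of $F_h(o,j)^2$ over these $o$ and over $j$ is at most $(1+2/B)^p\cdot3/(e\beta^2p)$, for every $h$. Average (10) in the same way and let $B\to\infty$. This gives $e^{2\rho n^2}\ge e\beta^2p/12\ge\beta^2p/5$. ∎
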